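\documentclass[a4paper,11pt]{article}
\usepackage{latexsym,amsfonts,amsmath}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\K{\mathcal{K}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\bigskip}

\begin{document}

\title{A Short Proof of the Costa--Dufour Linear Programming Theorems for
Constrained Discounted Piecewise Deterministic Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the discounted control of a piecewise deterministic Markov
process under constraints, with nonnegative running and boundary costs and with
actions chosen at the jump times. Costa and Dufour showed that, if the value is
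finite and an expected growth condition holds, the problem is equivalent to a
linear program over finite measures, and that this program is solvable under
additional compactness and continuity conditions. We give a short proof of both
theorems that quotes only textbook measure theory. The idea is to relax the
balance equation to an inequality. This inequality survives a limit in a
compactification even if mass is lost, and every finite measure satisfying it
dominates the occupation measure of a stationary strategy. Hence no tightness
estimate, no compactness theorem for strategic measures and no existence theorem
for Markov decision processes is needed. Weak continuity of the embedded kernel
can moreover be relaxed to lower semicontinuity.
\end{abstract}

{\small
\noindent{\bf Keywords:} piecewise deterministic Markov processes, constraints,
discounted cost, occupation measures, linear programming

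\noindent{\bf AMS subject classification:} Primary 90C40; Secondary 93E20
}

\section{Introduction}

A piecewise deterministic Markov process (PDMP), in the sense of Davis
\cite{davis93}, moves along a flow $\phi$ and jumps either at a rate $\lambda$ or
on reaching the boundary of its state space. A kernel $Q$ selects the new
position. In the control problem of Costa and Dufour \cite{CD}, an action is
chosen after each jump and governs $\lambda$ and $Q$ until the next one. One
nonnegative discounted cost is to be minimized while finitely many others are
kept below given limits. See \cite{CDP} for later work in which the control acts
continuously.

Following \cite{davis86}, the process is observed in \cite{CD} at its jump times.
This gives a substochastic kernel $G$, and a linear programming (LP) problem over
finite state-action measures $\mu$ subject to the balance equation
\begin{equation}\label{balance}
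\wt\mu=\nu_0+\mu G,
\end{equation}
where $\wt\mu$ is the state marginal of $\mu$ and $\nu_0$ is the initial law.
There are two main results in \cite{CD}. Theorem 5.9 there states that the control
problem and the LP problem are equivalent, provided that the value is finite, the
jump rate is integrable along the flow and an expected growth condition holds.
Theorem 6.4 there states that the LP problem is solvable if, in addition, the
action sets are compact and upper semicontinuous, the one-stage costs are lower
semicontinuous and $G$ is weakly continuous. Our objective is a simpler proof of
both results, under hypotheses implied by those of \cite{CD}.

The substantial part is solvability. In \cite{CD} it is approached by adding a
cemetery state, removing the state dependence of the action sets with the
extension theorems of Tietze and Dugundji, and invoking the existence theorem of
Dufour, Horiguchi and Piunovskiy \cite{DHP} for total cost Markov decision
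processes (MDPs). The shortest alternative that we know in the literature starts
from the theorem of Sch\"al and Balder \cite{schal,balder} that the strategic
measures form a compact set of laws on the space of trajectories. One minimizes
over this set and then passes to a stationary strategy; see \cite{FR} and
\cite[Theorem 1 and Remark 5]{FJN}. One can also work with the whole sequence of
state-action marginals, as in \cite{LJC}. Weak compactness of the set of
occupation measures itself can fail for absorbing MDPs \cite{PZ}. Under uniform
absorption it is derived in \cite{PZ,DP2}, again from the compactness of the
strategic measures.

We bypass these results by replacing (\ref{balance}) with
\begin{equation}\label{super}
\wt\mu\geq\nu_0+\mu G.
\end{equation}
The proof then has three steps.
\begin{enumerate}
\item Iterating (\ref{super}) shows that a finite solution $\mu$ dominates the
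occupation measure of a stationary strategy. If $\mu$ solves (\ref{balance}), the
two measures are equal, because both give integral $1$ to the strictly positive
function $1-G1$.
\item One integration along the flow turns the growth condition into a uniform
bound on the masses of the occupation measures. With step 1, this proves the
equivalence.
\item By this bound, a minimizing sequence has a limit point on a
compactification. The part of the limit that remains in the original space
satisfies (\ref{super}). Costs are nonnegative, so step 1 yields an optimal
strategy.
\end{enumerate}
Thus a single subsequence is extracted, on a compact metric space, and we never
have to show that no mass escapes.

The ingredients have antecedents. For the equation (\ref{balance}),
disintegration followed by iteration is the usual device of the convex analytic
approach \cite{borkar,altman,FR}, and it is used in \cite{CD}. The excess of a
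solution over an occupation measure is studied in \cite[Section 3]{DP1}. Step 2
shortens the Lyapunov estimate of \cite[Propositions 5.6 and 5.7]{CD}. The
observation that a limit which may lose mass still satisfies a one-sided balance
relation comes from the theory of invariant measures of Feller chains
\cite{foguel,HL}. Compactification is also a familiar tool in LP formulations;
see for instance \cite{shvartsman} and, for the action space, the appendix of
\cite{CD}. Our contribution is to combine steps 1 and 3 so that they replace the
existence theory for constrained MDPs.

Section \ref{sec-form} describes the model and section \ref{sec-op} its one-stage
operators. Section \ref{sec-aux} introduces the occupation measures and carries
out step 1. The equivalence, Theorem \ref{thm-equiv}, is proved in section
\ref{sec-equiv}, and the solvability, Theorem \ref{thm-solv}, in section
\ref{sec-solv}. Section \ref{sec-ex} illustrates the last step on an example.

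\section{Notation and Problem Formulation}\label{sec-form}

\subsection{Notation}

A Borel space is a Borel subset of a Polish space. All measures are positive Borel
measures, $\mu(g)$ stands for $\int g\,d\mu$, and $0\cdot\infty=0$. For a kernel
$G$ we write $Gh(y)=\int h(z)G(y;dz)$ and $\mu G(B)=\int G(y;B)\mu(dy)$. The first
marginal of a measure $\mu$ on a subset of a product space is $\wt\mu$, and
$m\otimes\varphi$ is the measure $m(dx)\varphi(x;ds)$. We abbreviate lower
semicontinuous to l.s.c. The following standard facts will be used; see
\cite[Chapter 7]{BS}.
\begin{itemize}
\item[(F1)] A finite measure $\mu$ on a product of two Borel spaces equals
$\wt\mu\otimes\varphi$ for some stochastic kernel $\varphi$.
\item[(F2)] Every Borel space is homeomorphic to a Borel subset of the compact
metric space $\mathbb{I}=[0,1]^{\NN}$.
\item[(F3)] On a compact metric space, a sequence of measures with bounded masses
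has a weakly convergent subsequence. If $\gamma_j\to\gamma$ weakly, then
$\gamma(g)\leq\liminf_j\gamma_j(g)$ for every l.s.c.\ function $g$ with values in
$[0,\infty]$. If two finite measures satisfy $\gamma(h)\geq\gamma'(h)$ for all
continuous $h\geq0$, then $\gamma\geq\gamma'$.
\end{itemize}

\subsection{Problem Formulation}

The model is that of \cite{CD}. The state space $E$ is an open subset of $\RR^d$,
and $\phi:\RR^d\times\RR_+\to\RR^d$ is a continuous flow, so that $\phi(x,0)=x$ and
$\phi(x,t+s)=\phi(\phi(x,t),s)$. For $x\in E$ put
\[
t_*(x)=\inf\{t>0:\phi(x,t)\in\partial E\}\in(0,\infty].
\]
When $t_*(x)=\infty$, the symbol $\phi(x,t_*(x))$ denotes a fixed point of
$\partial E$. Two Borel spaces $\mathbb{U}$ and $\wt{\mathbb{U}}$ are given,
together with sets of feasible actions $\mathbb{U}(x)\subset\mathbb{U}$ for
$x\in E\cup\partial E$. Define $\mathbb{S}=\mathbb{U}\times\mathbb{U}$ and
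\[
\mathbb{S}(x)=\mathbb{U}(x)\times\mathbb{U}(\phi(x,t_*(x))),\qquad
\K=\{(x,s):x\in E,\ s\in\mathbb{S}(x)\}.
\]
The remaining data are a measurable map
$\ell:E\times\mathbb{U}\times\RR_+\to\wt{\mathbb{U}}$, a measurable jump rate
$\lambda:E\times\wt{\mathbb{U}}\to\RR_+$, a stochastic kernel $Q$ on $E$ given
$(E\times\wt{\mathbb{U}})\cup(\partial E\times\mathbb{U})$, and an initial law
$\nu_0$ on $E$. For $y=(x,a,a_\partial)\in\K$ and $0\leq t<t_*(x)$ we write
\[
\lambda_y(t)=\lambda(\phi(x,t),\ell(x,a,t)),\qquad
Q_y(t;\cdot)=Q(\phi(x,t),\ell(x,a,t);\cdot),
\]
and we put $Q_y(t_*(x);\cdot)=Q(\phi(x,t_*(x)),a_\partial;\cdot)$.

\begin{assumption}\label{A-model}
The set $\K$ is Borel in $E\times\mathbb{S}$. For every
$y=(x,a,a_\partial)\in\K$ and every finite $t\leq t_*(x)$, the integral
$\Lambda_y(t)=\int_0^t\lambda_y(s)ds$ is finite.
\end{assumption}

A \emph{selector} is a stochastic kernel $\varphi$ on $\mathbb{S}$ given $E$ with
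$\varphi(x;\mathbb{S}(x))=1$ for all $x\in E$. A \emph{strategy} is a sequence
$U=\{\eta_k;k\in\NN\}$ of selectors, and $\mathcal{U}$ is the set of strategies.
The \emph{stationary} strategy $U^\varphi$ has $\eta_k=\varphi$ for all $k$.

Under $U$ the process is built recursively, starting from $T_0=0$ and a point
$Z_0$ with law $\nu_0$. Each of the following draws is conditional on all the
earlier ones.
\begin{itemize}
\item The action $\Theta_k=(\theta_k,\theta_{k,\partial})$ has law
$\eta_k(Z_k;\cdot)$. We put $Y_k=(Z_k,\Theta_k)\in\K$.
\item The sojourn time $S_k\leq t_*(Z_k)$ exceeds $t$ with probability
$e^{-\Lambda_{Y_k}(t)}$, for $t<t_*(Z_k)$. We put $T_{k+1}=T_k+S_k$.
\item The post-jump location $Z_{k+1}$ has law $Q_{Y_k}(S_k;\cdot)$.
\end{itemize}
If $S_k=\infty$ the construction stops, and terms carrying a factor $e^{-\infty}$
are read as zero. For $T_k\leq t<T_{k+1}$ let $X(t)=\phi(Z_k,t-T_k)$ and $N(t)=k$.
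Let $T_\infty=\lim_kT_k$, and let $N^*(t)$ count the jumps from $\partial E$ up to
time $t$. Expectation is denoted by $\mathbb{E}^U$.

Fix $\alpha>0$, real numbers $d_1,\ldots,d_n$, and measurable costs
$f_i:E\times\mathbb{U}\to\RR_+$ and $r_i:\partial E\times\mathbb{U}\to\RR_+$ for
$0\leq i\leq n$. The discounted costs and the constrained value are
\begin{align*}
\mathcal{D}_i(U)&=\mathbb{E}^U\Big[\int_0^{T_\infty}e^{-\alpha t}
f_i(X(t),\theta_{N(t)})\,dt\\
&\qquad\qquad+\int_{(0,T_\infty)}e^{-\alpha t}
r_i(X(t-),\theta_{N(t-),\partial})\,dN^*(t)\Big],\\
\mathcal{J}&=\inf\{\mathcal{D}_0(U):U\in\mathcal{U},\
\mathcal{D}_i(U)\leq d_i\text{ for }1\leq i\leq n\}.
\end{align*}

\begin{assumption}\label{A-finite}
The value $\mathcal{J}$ is finite. Equivalently, the set $\mathcal{U}_f$ of
strategies with $\mathcal{D}_0(U)<\infty$ and $\mathcal{D}_i(U)\leq d_i$ for
$1\leq i\leq n$ is not empty.
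\end{assumption}

These hypotheses follow from Assumptions 2.1, 2.7, 2.8 and 3.1(a) of \cite{CD}.
The lower bound on the jump rate in Assumption 3.1(b) of that paper will not be
needed.

\section{One-Stage Operators}\label{sec-op}

For $y=(x,a,a_\partial)\in\K$ write $t_*=t_*(x)$ and
$p_y(t)=e^{-\alpha t-\Lambda_y(t)}$, with $p_y(\infty)=0$. Define a kernel $G$ on
$E$ given $\K$, and measurable functions $C_i:\K\to[0,\infty]$, by
\begin{align}
Gh(y)&=\int_0^{t_*}p_y(t)\lambda_y(t)\,Q_yh(t)\,dt+p_y(t_*)\,Q_yh(t_*),
\label{defG}\\
C_i(y)&=\int_0^{t_*}p_y(t)f_i(\phi(x,t),a)\,dt
+p_y(t_*)\,r_i(\phi(x,t_*),a_\partial).\label{defC}
\end{align}
In the notation of \cite{CD}, $C_i=Lf_i+Hr_i$.

\begin{lemma}\label{lem-stage}
Let Assumption \ref{A-model} hold. Then $G1(y)<1$ for every $y\in\K$. For every
$U\in\mathcal{U}$ and every measurable $h\geq0$,
\begin{align}
\mathbb{E}^U\big[e^{-\alpha T_{k+1}}h(Z_{k+1})\big]
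&=\mathbb{E}^U\big[e^{-\alpha T_k}Gh(Y_k)\big],\label{stageG}\\
\mathcal{D}_i(U)&=\sum_{k\geq0}\mathbb{E}^U\big[e^{-\alpha T_k}C_i(Y_k)\big].
\label{stageC}
\end{align}
\end{lemma}
\begin{proof}
Given the draws up to $Y_k=y$, the sojourn time $S_k$ has density
$\lambda_ye^{-\Lambda_y}$ on $(0,t_*)$, and its remaining mass
$e^{-\Lambda_y(t_*)}$ sits at $t_*$. Formula (\ref{defG}) is the integral of
$e^{-\alpha t}Q_yh(t)$ against this law, which proves (\ref{stageG}). The law is a
probability on $(0,\infty]$, so $G1(y)<1$.

For (\ref{stageC}), split the cost at the jump times and condition in the same
way. For $t<t_*$, stage $k$ is still in progress at time $T_k+t$ with probability
$e^{-\Lambda_y(t)}$. If $t_*<\infty$, it ends at the boundary with probability
$e^{-\Lambda_y(t_*)}$. By Tonelli's theorem its conditional expected cost is
$e^{-\alpha T_k}C_i(y)$.
\end{proof}

\section{Auxiliary Results}\label{sec-aux}

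The \emph{occupation measure} of $U=\{\eta_k\}$ is the measure on $\K$ given by
\[
\mu^U=\sum_{k\geq0}\mu^U_k,\qquad
\mu^U_k(g)=\mathbb{E}^U\big[e^{-\alpha T_k}g(Y_k)\big].
\]
We write $\mu^\varphi$ when $U=U^\varphi$. The construction of the process and
(\ref{stageG}) give
\begin{equation}\label{recursion}
\wt\mu^U_0=\nu_0,\qquad \mu^U_k=\wt\mu^U_k\otimes\eta_k,\qquad
\wt\mu^U_{k+1}=\mu^U_kG.
\end{equation}
Summing over $k$, and rewriting (\ref{stageC}), we obtain
\begin{equation}\label{occup}
\wt\mu^U=\nu_0+\mu^UG,\qquad \mathcal{D}_i(U)=\mu^U(C_i).
\end{equation}
Both theorems rest on the following converse.

\begin{proposition}\label{prop-dom}
Let Assumptions \ref{A-model} and \ref{A-finite} hold, and let $\mu$ be a finite
measure on $\K$ with $\wt\mu\geq\nu_0+\mu G$. Then there is a selector $\varphi$
such that $\mu=\wt\mu\otimes\varphi$ and $\mu^\varphi\leq\mu$. If
$\wt\mu=\nu_0+\mu G$, then $\mu^\varphi=\mu$.
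\end{proposition}
\begin{proof}
Write $\mu=\wt\mu\otimes\varphi$ by (F1). The Borel set of points $x$ with
$\varphi(x;\mathbb{S}(x))<1$ is $\wt\mu$-null. On this set replace $\varphi$ by
any selector; one exists because $\mathcal{U}_f\neq\emptyset$. Then $\varphi$ is a
selector.

Put $G_\varphi(x;\cdot)=\int G(x,s;\cdot)\varphi(x;ds)$. The hypothesis reads
$\wt\mu\geq\nu_0+\wt\mu G_\varphi$, so by induction
$\wt\mu\geq\sum_{k<m}\nu_0G_\varphi^k$ for every $m$. Hence, by (\ref{recursion}),
\[
\mu^\varphi=\Big(\sum_{k\geq0}\nu_0G_\varphi^k\Big)\otimes\varphi
\leq\wt\mu\otimes\varphi=\mu .
\]
Suppose now that $\mu$ solves (\ref{balance}). So does the finite measure
$\mu^\varphi$, by (\ref{occup}). Taking total masses in the two equations gives
$\mu(1-G1)=1=\mu^\varphi(1-G1)$. The function $1-G1$ is strictly positive by Lemma
\ref{lem-stage}, so the positive measure $\mu-\mu^\varphi$ is zero.
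\end{proof}

\section{Equivalence of the Control Problem and the Linear Program}\label{sec-equiv}

Fix $c_0>0$ and let $w=c_0+C_0$. A measure $\mu$ on $\K$ satisfies
$\mu(w)<\infty$ exactly when it is finite and $\mu(C_0)<\infty$.

\begin{definition}
Problem $\mathbf{P}$ is to minimize $\mu(C_0)$ over the set $\mathbf{L}$ of
measures $\mu$ on $\K$ such that
\[
\mu(w)<\infty,\qquad \wt\mu=\nu_0+\mu G,\qquad
\mu(C_i)\leq d_i\quad(1\leq i\leq n).
\]
\end{definition}

The expected growth condition is the following.

\begin{assumption}\label{A-growth}
There are constants $c>-\alpha$ and $M>0$, and measurable functions $b:E\to\RR$
and $v:E\to\RR_+$, with the following properties for every
$y=(x,a,a_\partial)\in\K$. First, $v(x)\leq Mw(y)$. Second, $v_x(t)=v(\phi(x,t))$
is absolutely continuous on compact subintervals of $[0,t_*(x))$, and for almost
every $t<t_*(x)$
\begin{align}
v_x'(t)+cv_x(t)-\lambda_y(t)\big[v_x(t)-Q_yv(t)\big]&\leq b(\phi(x,t)),
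\label{g1}\\
\lambda_y(t)+\frac{b(\phi(x,t))}{c+\alpha}&\leq v_x(t).\label{g2}
\end{align}
Third, if $t_*(x)<\infty$, then $v_x$ has a finite left limit at $t_*(x)$ and
\begin{equation}\label{g3}
v_x(t_*(x)-)\geq Q_yv(t_*(x))+c+\alpha .
\end{equation}
\end{assumption}

This is implied by Assumption 5.1 of \cite{CD}. There $v_x'(t)$ is written
$\mathcal{X}v(\phi(x,t))$, and the first property appears as the boundedness of
$v/w_0$, where $w_0(x)=\inf_{s\in\mathbb{S}(x)}w(x,s)$.

\begin{proposition}\label{prop-mass}
Let Assumptions \ref{A-model}, \ref{A-finite} and \ref{A-growth} hold, and put
$u=v/(c+\alpha)$. Then $\mu^U(\K)\leq1+\nu_0(u)<\infty$ for every
$U\in\mathcal{U}$.
\end{proposition}
\begin{proof}
Any $U'\in\mathcal{U}_f$ gives
$\nu_0(v)\leq M\mu_0^{U'}(w)\leq M(c_0+\mathcal{D}_0(U'))<\infty$.

Fix $y=(x,a,a_\partial)\in\K$ and let $u_x=v_x/(c+\alpha)$. Eliminating $b$ between
(\ref{g1}) and (\ref{g2}) shows that, almost everywhere on $[0,t_*(x))$,
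\[
(p_yu_x)'=p_y\big[u_x'-(\alpha+\lambda_y)u_x\big]\leq-p_y\lambda_y\,Q_y(1+u).
\]
Therefore, for $t<t_*(x)$,
\[
\int_0^tp_y(s)\lambda_y(s)\,Q_y(1+u)(s)\,ds+p_y(t)u_x(t)\leq u(x).
\]
Let $t\uparrow t_*(x)$. If $t_*(x)=\infty$, discard the second term, which is
nonnegative. Otherwise use (\ref{g3}), which says that
$u_x(t_*(x)-)\geq Q_y(1+u)(t_*(x))$. In both cases $G(1+u)(y)\leq u(x)$.
Integrating against $\mu_k^U$ and using (\ref{recursion}), we get
\[
\mu^U_{k+1}(\K)+\wt\mu^U_{k+1}(u)\leq\wt\mu^U_k(u).
\]
These inequalities telescope to $\sum_{k\geq1}\mu_k^U(\K)\leq\nu_0(u)$, and
$\mu_0^U(\K)=1$.
\end{proof}

The next theorem contains Theorem 5.9 of \cite{CD}.

\begin{theorem}\label{thm-equiv}
Let Assumptions \ref{A-model}, \ref{A-finite} and \ref{A-growth} hold.
\begin{itemize}
\item[a)] If $U\in\mathcal{U}_f$, then $\mu^U\in\mathbf{L}$ and
$\mathcal{D}_i(U)=\mu^U(C_i)$ for $0\leq i\leq n$.
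\item[b)] If $\mu\in\mathbf{L}$, then there is a stationary strategy
$U^\varphi\in\mathcal{U}_f$ such that, for $0\leq i\leq n$,
\[
\mathcal{D}_i(U^\varphi)=\mu(C_i)
=\int_E\int_{\mathbb{S}(x)}C_i(x,s)\,\varphi(x;ds)\,\wt\mu(dx).
\]
\end{itemize}
Consequently $\mathcal{J}=\inf_{\mu\in\mathbf{L}}\mu(C_0)$.
\end{theorem}
\begin{proof}
Item a) follows from (\ref{occup}), since $\mu^U$ is finite by Proposition
\ref{prop-mass}. For b), Proposition \ref{prop-dom} gives
$\mu=\wt\mu\otimes\varphi=\mu^\varphi$, and (\ref{occup}) applies to $U^\varphi$.
Items a) and b) give the two inequalities between the infima.
\end{proof}

\section{Solvability of the Linear Program}\label{sec-solv}

We add three hypotheses.

\begin{assumption}\label{A-lsc}
Each of $C_0,\ldots,C_n$ is l.s.c.\ on $\K$.
\end{assumption}

\begin{assumption}\label{A-usc}
The multifunction $x\mapsto\mathbb{S}(x)$ has compact values and is upper
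semicontinuous: an open set containing $\mathbb{S}(x)$ contains $\mathbb{S}(x')$
for all $x'$ near $x$.
\end{assumption}

\begin{assumption}\label{A-G}
For every bounded continuous $h\geq0$ on $E$, the function $Gh$ is l.s.c.\ on
$\K$.
\end{assumption}

These are Assumptions 6.1--6.3 of \cite{CD}, except that $Gh$ is required there to
be continuous. The next theorem therefore contains Theorem 6.4 of \cite{CD}.

\begin{theorem}\label{thm-solv}
Let Assumptions \ref{A-model}, \ref{A-finite}, \ref{A-growth}, \ref{A-lsc},
\ref{A-usc} and \ref{A-G} hold. Then there is a selector $\varphi$ such that
$\mu^\varphi$ solves Problem $\mathbf{P}$ and $U^\varphi$ is optimal for the
constrained control problem.
\end{theorem}
\begin{proof}
By (F2), regard $E$ and $\mathbb{S}$ as Borel subsets of $\mathbb{I}$. Let $F$ be
the closure of $\K$ in $\mathbb{I}\times\mathbb{I}$. This compact set contains no
new point above $E$:
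\begin{equation}\label{fibre}
F\cap(E\times\mathbb{I})=\K.
\end{equation}
Indeed, let $(x_j,s_j)\in\K$ converge to $(x,s)$ with $x\in E$. By upper
semicontinuity the distance from $s_j$ to $\mathbb{S}(x)$ tends to zero. As
$\mathbb{S}(x)$ is compact, it contains $s$.

Choose $U_j\in\mathcal{U}_f$ with $\mathcal{D}_0(U_j)\to\mathcal{J}$, and view
$\gamma_j=\mu^{U_j}$ as a measure on $F$. By Proposition \ref{prop-mass} and (F3)
we may assume that $\gamma_j$ converges weakly to a finite measure $\gamma$ on
$F$. Let $\mu$ be the restriction of $\gamma$ to $\K$. Every l.s.c.\ function
$g:\K\to[0,\infty]$ has a nonnegative l.s.c.\ extension to $F$, namely
\[
\bar g(z)=\sup_{\varepsilon>0}\,
\inf\{g(y):y\in\K,\ \mathrm{dist}(y,z)<\varepsilon\}.
\]
Since the $\gamma_j$ are carried by $\K$, (F3) gives
\begin{equation}\label{fatou}
\mu(g)\leq\gamma(\bar g)\leq\liminf_j\gamma_j(g).
\end{equation}

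Let $h\geq0$ be continuous on $\mathbb{I}$. Each $\gamma_j$ solves
(\ref{balance}), and by Assumption \ref{A-G} we may take $g=Gh$ in (\ref{fatou}).
Thus
\[
\wt\gamma(h)=\lim_j\wt\gamma_j(h)=\nu_0(h)+\lim_j\gamma_j(Gh)
\geq\nu_0(h)+\mu(Gh).
\]
By (F3), $\wt\gamma\geq\nu_0+\mu G$ as measures on $\mathbb{I}$. By (\ref{fibre})
the restriction of $\wt\gamma$ to $E$ is $\wt\mu$. Hence
$\wt\mu\geq\nu_0+\mu G$.

Proposition \ref{prop-dom} now provides a selector $\varphi$ with
$\mu^\varphi\leq\mu$. From (\ref{occup}), and (\ref{fatou}) with $g=C_i$,
\[
\mathcal{D}_i(U^\varphi)=\mu^\varphi(C_i)\leq\mu(C_i)
\leq\liminf_j\mathcal{D}_i(U_j),\qquad 0\leq i\leq n.
\]
The right-hand side is $\mathcal{J}$ for $i=0$ and at most $d_i$ for $i\geq1$. So
$U^\varphi$ belongs to $\mathcal{U}_f$ and is optimal. By Theorem
\ref{thm-equiv}, $\mu^\varphi$ belongs to $\mathbf{L}$ and attains the infimum in
Problem $\mathbf{P}$.
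\end{proof}

\begin{remark}\rm
The argument uses only that $E$ and $\mathbb{S}$ are Borel spaces; local
compactness plays no role. It also needs no cemetery state. The proof in the arXiv
text of \cite{CD} constrains the cemetery to have occupation measure zero. Since
$G1<1$, that constraint cannot be met and has to be dropped from that proof. The
statement of the theorem is not affected.
\end{remark}

\section{Example}\label{sec-ex}

Under Assumption \ref{A-G}, the limit $\mu$ in the last proof need not solve
(\ref{balance}), so the passage to $\mu^\varphi$ does real work. Take $E=(0,1)$
and $\phi(x,t)=x$. The boundary is never reached, so we allow a single boundary
action and omit it from the notation. Let
$\mathbb{U}(x)=\mathbb{U}=\wt{\mathbb{U}}=[0,1]$ for $x\in E$, let
$\ell(x,a,t)=a$, and let $\nu_0$ and every $Q(x,a;\cdot)$ be the uniform law. Put
$\lambda(x,0)=1$ and $\lambda(x,a)=2$ for $a>0$. Finally let $n=0$, $f_0(x,a)=a$
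and $r_0=0$. Then
\[
Gh(x,a)=\frac{\lambda(x,a)}{\alpha+\lambda(x,a)}\,\nu_0(h),\qquad
C_0(x,a)=\frac{a}{\alpha+2}.
\]
All the hypotheses of Theorem \ref{thm-solv} hold, with $v=2$ and $b=c=0$,
although $G$ is not weakly continuous. The constant actions $1/j$ form a
minimizing sequence. Their occupation measures
$(1+2/\alpha)\,\nu_0\otimes\delta_{1/j}$ converge to
$\mu=(1+2/\alpha)\,\nu_0\otimes\delta_0$, which satisfies (\ref{super}) but not
(\ref{balance}). Proposition \ref{prop-dom} replaces it by
$\mu^\varphi=(1+1/\alpha)\,\nu_0\otimes\delta_0$, the solution of Problem
$\mathbf{P}$.

\end{document}
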